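# I-PROJECTIONS WITH GIVEN MARGINALS, PYTHAGORAS' THEOREM AND STRONG ERGODICITY

Claude

*Autonomous unpublished manuscript*

We ask for which distributions $R$ on a product of two spaces the $I$-projection with given marginals behaves as it does for finite matrices. The marginals are assumed to be those of some distribution equivalent to $R$ and of finite $I$-divergence from it. The density of the projection is a product of two measurable factors for all such marginals iff $R$ is strongly ergodic. For ergodic $R$, the factors can always be taken log-integrable iff $R$ satisfies a power-type lower bound on rectangles. The Pythagorean identity may fail even for two marginals. On standard Borel spaces, in a measure class that is positive on rectangles, it holds throughout the class iff the class is strongly ergodic. Corollaries concern Brownian motion, Gaussian sequences and Kazhdan's property (T).

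*AMS subject classifications.* Primary 62B10, 60E05; Secondary 37A20, 49Q22.

*Key words and phrases.* $I$-projection, given marginals, Schrödinger system, asymptotically invariant sets, reverse hypercontractivity.

**1. Introduction.** Let $X=X_1\times X_2$ be a product of measurable spaces, with points $(x,y)$. The letters $M,P,Q,R$ stand for probability distributions (PD's) on $X$, and a subscript 1 or 2 on them indicates a marginal. We write $P\sim R$ for mutual absolute continuity and $|\cdot|$ for the variation norm of a measure. All sets and functions are measurable. A function of the form $\alpha(x)-\beta(y)$, with $\alpha$ and $\beta$ finite, is called *split*.

The $I$-divergence $I(P\|R)$ equals $\int\log(dP/dR)\,dP$ if $P\ll R$, and $+\infty$ otherwise. If $Q$ has $R$-density $q$, then

$$(1.1)\qquad I(P\|R)-I(P\|Q)=\int\log q\,dP$$

whenever one of the two divergences is finite. We also use the standard inequality

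$$(1.2)\qquad \int f\,dP\le I(P\|R)+\log\int e^f\,dR\qquad(f\ge0).$$

We need the following part of the geometry developed by Csiszár ([8], Theorems 2.1, 2.2 and 3.1). Let $\mathcal E$ be the set of PD's with prescribed marginals $P_1,P_2$, and suppose that $I(P\|R)<\infty$ for some $P\in\mathcal E$. Then $I(\cdot\|R)$ has a unique minimizer $Q$ on $\mathcal E$, the *$I$-projection* of $R$. It satisfies

$$(1.3)\qquad I(P\|R)\ge I(P\|Q)+I(Q\|R)\qquad(P\in\mathcal E),$$

and $\log q$ is a limit of split functions in $L_1(Q)$.

Call the marginals *admissible* for $R$ if $\mathcal E$ contains some $P\sim R$ with $I(P\|R)<\infty$. Then $Q\sim R$, by (1.3). For admissible marginals, Corollaries 3.1 and 3.2 of [8] make three further assertions:

$$(1.4)\qquad q(x,y)=a(x)b(y)\quad\text{a.e., with }0<a,b<\infty;$$

$$(1.5)\qquad \text{the factors can be chosen with }\log a\in L_1(P_1),\ \log b\in L_1(P_2);$$

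$$(1.6)\qquad I(P\|R)=I(P\|Q)+I(Q\|R)\quad\text{for all }P\in\mathcal E.$$

The last is the analogue of Pythagoras' theorem. For finite $X$ all three are true. The general proof, however, assumes that sums of integrable functions of $x$ and of $y$ form a closed subspace of $L_1(Q)$, and this may fail.

The gap was pointed out by Rüschendorf and Thomsen [13]. Their papers [13], [14] and those of Borwein and Lewis [6] and Föllmer and Gantert [9] show that (1.4) and (1.5) are false in general. They also give sufficient conditions, the principal one for (1.4) being $R\ll R_1\times R_2$. Later treatments, such as [2], [3] and [12], work under hypotheses of this kind. We know of no description of the PD's $R$ for which the assertions are true, and of no earlier counterexample to (1.6) with two marginals. These are the subject of this paper.

The answer involves a notion from ergodic theory. The *boundary* of a pair of sets $A\subset X_1$, $B\subset X_2$ is

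$$\partial(A,B)=(A\times B^c)\cup(A^c\times B).$$

A sequence of pairs is *asymptotically invariant* if $R(\partial(A_n,B_n))\to0$. Let $\mathcal I$ be the $\sigma$-algebra of sets that are $R$-a.e. equal both to some $A\times X_2$ and to some $X_1\times B$. Put

$$d(A)=\inf_{C\in\mathcal I}R\big((A\times X_2)\,\triangle\,C\big).$$

We call $R$ *ergodic* if $\mathcal I$ is trivial; for a matrix this means that it is not a direct sum. We call $R$ *strongly ergodic* if $d(A_n)\to0$ for every asymptotically invariant sequence. Contrary to the usual convention, ergodicity is not part of this definition. Both properties depend only on the null sets of $R$.

In Section 2 we prove, on arbitrary measurable spaces, that (1.4) holds for all admissible marginals iff $R$ is strongly ergodic, and that (1.6) then holds too. This contains the case $R\ll R_1\times R_2$ and covers many singular $R$. For ergodic $R$ we also find the exact condition for (1.5), a weak form of reverse hypercontractivity.

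Section 3 deals with the converse for (1.6). On standard Borel spaces, if a PD is positive on rectangles and not strongly ergodic, then (1.6) fails for an equivalent PD. This is a statement about a measure class and not about a single $R$. The positivity hypothesis cannot be omitted.

Several ideas are borrowed. Schmidt [15] showed that a group action is strongly ergodic iff its coboundaries form a closed group, and Lemma 2.3 adapts one half of that result. The construction in Section 3 was suggested by the hyperfinite quotients of Jones and Schmidt [10]. The truncation (2.1) is due to Simons [17], and the use of Fatou's lemma in Lemma 2.1 comes from the example in [8].

**2. General results on the form of the $I$-projection.**

THEOREM 2.1. *The product form* (1.4) *holds for all marginals admissible for $R$ iff $R$ is strongly ergodic. In that case* (1.6) *holds for all admissible marginals as well.*

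*More generally, whenever the $I$-projection $Q$ exists and is strongly ergodic,* (1.4) *holds $Q$-a.e. and* (1.6) *is valid.*

The proof needs three lemmas.

LEMMA 2.1. *Let $Q$ have $R$-density $ce^g$, where $g$ is the finite $R$-a.e. limit of split functions $s_n$, each of them bounded. Suppose that*

$$\sup\nolimits_n|s_n|\in L_1(Q),\qquad \exp(\sup\nolimits_n s_n)\in L_1(R).$$

*Then $Q_1,Q_2$ are admissible for $R$, and $Q$ is the corresponding $I$-projection.*

PROOF. Clearly $Q\sim R$ and $I(Q\|R)<\infty$. Let $P$ have the marginals of $Q$, with $I(P\|R)<\infty$. By (1.2), the $s_n$ have a common $P$-integrable upper bound. Fatou's lemma for $P$ and dominated convergence for $Q$ give

$$\int g\,dP\ge\limsup\int s_n\,dP=\lim\int s_n\,dQ=\int g\,dQ .$$

By (1.1), this is (1.3).

If $g=\alpha-\beta$ is itself split, truncate $\alpha$ and $\beta$ at $\pm n$ and let $s_n$ be the difference of the truncations. Then $|s_n|$ is the length of the part of $[-n,n]$ lying between $\alpha$ and $\beta$, and

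$$(2.1)\qquad s_n^+\uparrow g^+,\qquad s_n^-\uparrow g^- .$$

Lemma 2.1 therefore shows that a PD $Q$ of the form (1.4) with $I(Q\|R)<\infty$ is the $I$-projection for its own marginals.

LEMMA 2.2. (i) *If $d(A)>\delta$, there is an $\eta>0$ such that $R(\partial(A',B'))<\eta$ implies $R_1(A\triangle A')>\delta$.*

(ii) *Let $R$ be ergodic. If $(A_n,B_n)$ is asymptotically invariant and $R_1(A_n)\to s$, then $\lambda(A_n)\to s\lambda(X_1)$ for every finite measure $\lambda\ll R_1$.*

(iii) *If $R$ is ergodic but not strongly ergodic, such sequences exist with $s=\frac12$, and also with arbitrarily small $s>0$.*

PROOF. Along an asymptotically invariant sequence, $1_{A_n}(x)-1_{B_n}(y)\to0$ in $L_2(R)$. The functions of $x$ form a weakly closed subspace, and so do the functions of $y$. Hence every weak limit point $f$ of $1_{A_n}$ is $\mathcal I$-measurable, with $0\le f\le1$. This proves (ii).

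If (i) failed, there would be such a sequence with $R_1(A\triangle A_n)\le\delta$. Since $R_1(A\triangle A_n)$ is an affine function of $1_{A_n}$, we would get

$$\delta\ge\int|1_A-f|\,dR=\int_0^1R\big((A\times X_2)\triangle\{f>t\}\big)\,dt\ge d(A),$$

a contradiction.

For (iii), let $S$ be the set of possible limits $s$. It is closed, and by hypothesis it meets $(0,1)$. Take sequences $(A_n,B_n)$ and $(A_n',B_n')$ with limits $s$ and $t$. By (ii), the second can be thinned so that $R_1(A_n\cap A_n')\to st$. Termwise intersections and symmetric differences are again asymptotically invariant, so $st$ and $s+t-2st$ belong to $S$. Iterating the first operation gives small positive elements of $S$. Since $1-2(s+t-2st)=(1-2s)(1-2t)$, iterating the second gives $\frac12\in S$.

LEMMA 2.3. *If $R$ is strongly ergodic, every limit in probability of split functions is a.e. equal to a split function.*

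PROOF. Write $\|f\|=\int\min(|f|,1)\,dR$. First let $s_n=\alpha_n-\beta_n$ with $\|s_n\|\to0$. An $\mathcal I$-measurable function is a.e. a function of $x$ and also a function of $y$, so it may be subtracted from both $\alpha_n$ and $\beta_n$. Thus we may assume that $0$ is a conditional median of $\alpha_n$ given $\mathcal I$. We claim that then $\|\alpha_n\|\to0$.

For $0<\varepsilon\le1$,

$$\int_0^\varepsilon R\big(\partial(\{\alpha_n>t\},\{\beta_n>t\})\big)\,dt\le\|s_n\| .$$

So for suitable $t_n\in(0,\varepsilon)$ the pairs $(\{\alpha_n>t_n\},\{\beta_n>t_n\})$ are asymptotically invariant. Hence there are $C_n\in\mathcal I$ with $R(\{\alpha_n>t_n\}\triangle C_n)\to0$. By the median property,

$$R(C_n\setminus\{\alpha_n>t_n\})\ge\tfrac12R(C_n).$$

It follows that $R(C_n)\to0$, and so $R_1(\alpha_n>\varepsilon)\to0$. The same argument applies to $-\alpha_n$, which proves the claim.

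Thus for each $k$ there is an $\eta_k\in(0,2^{-k})$ such that every split $s$ with $\|s\|<\eta_k$ is a.e. equal to some $\alpha-\beta$ with $\|\alpha\|<2^{-k}$. In that case $\|\beta\|<2^{1-k}$.

Now let split functions $s_k$ converge in probability to $g$. After passing to a subsequence, $\|s_{k+1}-s_k\|<\eta_k$. Write $s_{k+1}-s_k=\alpha_k-\beta_k$ with the above bounds. Both series in $g=s_1+\sum\alpha_k-\sum\beta_k$ then converge a.e., as required.

PROOF OF THEOREM 2.1. Suppose that $Q$ is strongly ergodic, as it is when $R$ is strongly ergodic and the marginals are admissible. The function $g=\log q$ is a limit of split functions in $L_1(Q)$. By Lemma 2.3 it is $Q$-a.e. split, which is (1.4).

In proving (1.6) we may assume $I(P\|Q)<\infty$, on account of (1.3). Since $\int e^{-g}dQ\le1$, (1.2) shows that $g^-\in L_1(P)$. With the truncations (2.1), monotone convergence gives

$$\int g\,dP=\lim\int s_n\,dP=\lim\int s_n\,dQ=I(Q\|R).$$

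Now (1.6) follows from (1.1).

Conversely, suppose that $R$ is not strongly ergodic. Then for some $\delta>0$ there are pairs with $d(A)>\delta$ and with boundary of arbitrarily small measure. Choose such pairs $(A_k,B_k)$ successively, with boundaries $\partial_k$, so that

$$(2.2)\qquad R(\partial_k)\le\exp(-4^{k+1}),\qquad \sum_{l>k}R(\partial_l)<\eta_k ,$$

where $\eta_k$ is the number given by Lemma 2.2(i) for $A_k$. Put

$$a_n=\sum_{k\le n}4^k1_{A_k},\qquad b_n=\sum_{k\le n}4^k1_{B_k},\qquad s_n=a_n(x)-b_n(y).$$

Almost every point lies in only finitely many $\partial_k$, so $s_n$ is eventually equal to a limit $g$. Let $H=\sup|s_n|$. It vanishes outside $\bigcup\partial_k$, and $H\le\frac43 4^k$ where $k$ is the last index with $(x,y)\in\partial_k$. Hence $\int e^{2H}dR<\infty$ by (2.2). By Lemma 2.1, the PD with $R$-density $ce^g$ is an $I$-projection with admissible marginals.

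Suppose that $g=\alpha(x)-\beta(y)$ a.e. Then $a_n-\alpha=b_n-\beta$ a.e. outside $\bigcup_{l>n}\partial_l$. So the pair

$$A'=\{a_n-\alpha>4^n/2\},\qquad B'=\{b_n-\beta>4^n/2\}$$

has boundary of measure less than $\eta_n$, and therefore $R_1(A_n\triangle A')>\delta$. But $a_n\ge4^n$ on $A_n$, while $0\le a_n<4^n/3$ outside $A_n$. Thus

$$A_n\triangle A'\subset\{|\alpha|\ge4^n/6\},$$

and the measure of the last set tends to $0$. This contradiction shows that (1.4) fails.

REMARKS. Every $Q$ that is absolutely continuous with respect to a product PD $\mu\times\nu$ is strongly ergodic. Indeed, any asymptotically invariant sequence has a subsequence along which $1_{A_n}\to f$ and $1_{B_n}\to h$ weakly in $L_2(\mu)$ and $L_2(\nu)$. Then $\int[f(1-h)+(1-f)h]\,dQ=0$. So $f$ and $h$ are $Q$-a.e. the same indicator function, and $1_{A_n}\to f$ in $L_1(Q)$. Theorem 2.1 thus contains the known result for $R\ll R_1\times R_2$.

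Another sufficient condition for strong ergodicity is that the maximal correlation $\rho$ of $x$ and $y$ be less than 1, because $R(\partial(A,B))\ge(1-\rho^2)R_1(A)R_1(A^c)$.

The next theorem determines the ergodic PD's for which Corollary 3.2 of [8] is true exactly as stated there.

THEOREM 2.2. *Let $R$ be ergodic. Then* (1.4) *and* (1.5) *hold for all admissible marginals iff there is a $K>1$ such that*

$$(2.3)\qquad\begin{aligned}R(A\times B)&\ge K^{-1}R_1(A)^K&&\text{whenever }R_2(B)\ge1-1/K,\\ R(A\times B)&\ge K^{-1}R_2(B)^K&&\text{whenever }R_1(A)\ge1-1/K.\end{aligned}$$

PROOF. Assume (2.3). Then $R$ is strongly ergodic. Otherwise Lemma 2.2(iii) would give a sequence with $0<s<1/K$, and the rectangles $A_n\times B_n^c$ would violate (2.3). So for admissible marginals $\log q=\alpha-\beta$, by Theorem 2.1.

Choose $L$ with $R_2(\beta\le L)\ge1-1/K$. For every $t$,

$$1=\int q\,dR\ge e^{t-L}R(\alpha>t,\ \beta\le L)\ge K^{-1}e^{t-L}R_1(\alpha>t)^K .$$

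Hence $\exp(\alpha^+/2K)$ is $R$-integrable, and $\alpha^+\in L_1(Q)$ by (1.2). The second line of (2.3) gives $\beta^-\in L_1(Q)$ in the same way. Since $\alpha-\beta\in L_1(Q)$, (1.5) follows.

Conversely, suppose that no $K$ satisfies (2.3). Each line of (2.3) becomes weaker as $K$ grows, so one of them, say the first, fails for every $K$. Thus for any $K_k>1$ there are sets $A_k\subset X_1$ and $D_k\subset X_2$ such that, with $r_k=R_1(A_k)$,

$$(2.4)\qquad R_2(D_k)\le1/K_k,\qquad R(A_k\times D_k^c)<r_k^{K_k}/K_k .$$

In particular $0<r_k\le2/K_k$. Start with $K_1=8$ and $c_0=c_0'=0$, and put successively

$$\ell_k=\log(1/r_k),\qquad c_k=\tfrac12K_k\ell_k,\qquad c_k'=c_k-\ell_k+\log c_k,\qquad K_{k+1}=\max(24/r_k,\,4c_k).$$

Then $K_{k+1}\ge12K_k$ and $\ell_k>1$. Also $c_k'\ge c_k/2\ge c_{k-1}$.

Let $i(x)$ be the largest $k$ with $x\in A_k$, and let $j(y)$ be the largest $k$ with $y\in D_k$, each being $0$ if there is none. These indices are a.e. finite. Define

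$$\alpha(x)=c_{i(x)},\qquad\beta(y)=c'_{j(y)},\qquad g=\alpha-\beta .$$

We estimate $\int(1+g^+)e^g\,dR$ in three parts.

(a) Where $i<j$ or $i=j=0$, we have $g\le0$. The contribution is at most 1.

(b) Where $i=j=k\ge1$, we have $e^g=1/(r_kc_k)$ and $g\le\ell_k$. This set has measure at most $r_k$, so it contributes at most $(1+\ell_k)/c_k\le4/K_k$.

(c) Where $i=k>j$, we have $g\le c_k$. This set lies in $A_k\times D_k^c$, whose measure is less than $e^{-2c_k}/K_k$ by (2.4). It contributes at most $1/K_k$.

The integral is therefore finite. So the PD $Q$ with $R$-density $ce^g$ has $I(Q\|R)<\infty$, and by the observation after (2.1) it is an $I$-projection with admissible marginals. On the other hand, (2.4) gives

$$R(i=j=k)\ge r_k-\frac{r_k}{8}-\sum_{l>k}\frac3{K_l}\ge\frac{r_k}2 .$$

Consequently

$$\int\alpha e^g\,dR\ge\sum_k c_k\cdot\frac1{r_kc_k}\cdot\frac{r_k}2=\infty .$$

As $R$ is ergodic, $g$ determines $\alpha$ up to an additive constant. Hence (1.5) fails.

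Condition (2.3) holds in particular if, for some positive constants $c$ and $L$,

$$(2.5)\qquad R(A\times B)\ge c\,[R_1(A)R_2(B)]^L\qquad\text{for all }A,B .$$

This is the form that reverse hypercontractivity takes for sets; see [5], [11]. For Schrödinger's original problem we obtain

COROLLARY 2.1. *Let $R$ be the joint law at times $0$ and $1$ of a Brownian motion in $\mathbb R^m$ with initial law $\mu$. Then* (1.5) *holds for all admissible marginals iff $\int e^{\varepsilon|x|^2}d\mu<\infty$ for some $\varepsilon>0$.*

PROOF. Here $R\sim R_1\times R_2$, so $R$ is ergodic. Apply (2.3) to $A=\{|x|>2t\}$ and $B=\{|y|\le t\}$ with $t$ large. It gives $\mu(|x|>2t)^K\le K\Pr(|\zeta|>t)$, where $\zeta$ is standard normal. Thus the condition is necessary.

If the condition holds, then $e^{\varepsilon|\cdot|^2}$ is integrable under both marginals for some $\varepsilon>0$. Hölder's inequality gives

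$$\int_Ae^{-|x|^2}dR_1\ge c\,R_1(A)^{1+1/\varepsilon},$$

and likewise for $R_2$. Since $R\ge e^{-|x|^2-|y|^2}(R_1\times R_2)$, (2.5) follows.

**3. Pythagoras' theorem under marginal constraints.** The projections constructed in Section 2 were designed to violate (1.4) or (1.5). To violate (1.6) one must also construct a second PD with the same marginals, and this requires enough room in the measure class.

Say that $M$ is *positive on rectangles* if $M(A\times B)>0$ whenever $M_1(A)>0$ and $M_2(B)>0$. This is the counterpart of a matrix without zeros. It implies ergodicity, but it allows $M$ to be singular with respect to $M_1\times M_2$.

THEOREM 3.1. *Let $X_1,X_2$ be standard Borel spaces, and let $M$ be positive on rectangles. Then* (1.6) *holds for every $R\sim M$ and all marginals admissible for $R$ iff $M$ is strongly ergodic.*

*If $M$ is not strongly ergodic, then $R\sim M$, admissible marginals and $P\in\mathcal E$ can be chosen so that all three terms of* (1.6) *are finite and the left side exceeds the right by an arbitrarily large amount.*

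Before the proof we give a simple example in which (1.6) fails. Its support is the one used in transport theory by Ambrosio and Pratelli [1]; see also [4].

EXAMPLE. Let $T$ be an irrational rotation of $[0,1)$. Let $D$ and $G$ be the images of Lebesgue measure under $x\mapsto(x,x)$ and $x\mapsto(x,Tx)$. The PD's

$$P^t=\tfrac23\,[(1-t)D+(x+t)G],\qquad0\le t\le1,$$

all have the same marginals. No other PD $P\ll D+G$ has these marginals. Indeed, if $P-P^0=uD+vG$, then $u+v=0$ and $u+v\circ T^{-1}=0$, so $v$ is constant.

Take $R=c(D+e^{-1}xG)$. Up to an additive constant, $\log(dP^0/dR)$ is the indicator of the graph of $T$. Therefore (1.1) gives

$$I(P^t\|R)=I(P^t\|P^0)+I(P^0\|R)+\tfrac23t ,$$

with all terms finite. So $P^0\sim R$ is the $I$-projection, and (1.6) fails for every $t>0$.

In this example a circulation along the orbits of $T$ can be added to $P^0$ but cannot be subtracted from it. To prove the theorem we build such a circulation from asymptotically invariant sets. The following lemma supplies its connecting pieces.

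LEMMA 3.1. *Let $M$ be positive on rectangles. Any two finite measures $\mu\ll M_1$ and $\nu\ll M_2$ of equal mass are the marginals of some measure $\gamma\ll M$.*

PROOF. Choose $\gamma_1,\gamma_2,\dots\ll M$ successively, keeping the marginals of their sum below $\mu$ and $\nu$, and taking each time at least half the supremum of the possible masses. These masses tend to $0$. Put $\gamma=\sum\gamma_n$.

The parts of $\mu$ and $\nu$ left uncovered have equal mass. If this mass were positive, their densities would exceed some $\varepsilon>0$ on sets $A$ and $B$ of positive measure. The nonzero measure $\varepsilon1_{A\times B}M$ would then have been available at every step, a contradiction.

PROOF OF THEOREM 3.1. Sufficiency follows from Theorem 2.1. Suppose that $M$ is not strongly ergodic.

*Step 1: towers.* By a *tower of height $N$* we mean a finite measure on sequences $(x_0,y_0,\dots,x_{N-1},y_{N-1})$ for which the laws of all *rungs* $(x_i,y_i)$ and all *links* $(x_{i+1},y_i)$ are absolutely continuous with respect to $M$.

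We shall choose pairs $(A_k,B_k)$, $k\ge1$, and put

$$a_n=\sum_{k\le n}2^{k-1}1_{A_k},\qquad b_n=\sum_{k\le n}2^{k-1}1_{B_k},\qquad s_n=a_n(x)-b_n(y).$$

Along with them we construct towers $\Lambda_n$ of height $2^n$ and mass $\lambda_n>0$ such that

$$(3.1)\qquad a_n(x_i)=b_n(y_i)=i\quad\text{for all }i,\qquad\Lambda_n\text{-a.e.}$$

Start with $\Lambda_0=M$ and $a_0=b_0=0$. Given $\Lambda_n$, let $(A,B)$ run through an asymptotically invariant sequence with $M_1(A)\to\frac12$, as provided by Lemma 2.2(iii).

By absolute continuity, the $\Lambda_n$-measure of the event that some rung or link lies in $\partial(A,B)$ tends to $0$. Outside this event, either all coordinates lie in $A$ or $B$ respectively, or none does. By Lemma 2.2(ii), $\Lambda_n(x_0\in A)\to\lambda_n/2$.

Put $\varepsilon_n=2^{-n-2}$ and $\lambda_{n+1}=(1-\varepsilon_n)\lambda_n/2$. We can therefore choose $(A_{n+1},B_{n+1})$ so that

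$$(3.2)\qquad M(\partial(A_{n+1},B_{n+1}))\le2^{-n}$$

and so that the events "none does" and "all do" each have $\Lambda_n$-measure at least $\lambda_{n+1}$. Restrict $\Lambda_n$ to these two events and scale the restrictions down to mass $\lambda_{n+1}$. Call the results $\Lambda'$ and $\Lambda''$, respectively. Note that $\Lambda'+\Lambda''\le\Lambda_n$.

By Lemma 3.1 there is a $\gamma\ll M$ whose first marginal is the law of $x_0$ under $\Lambda''$ and whose second marginal is the law of the last coordinate $y_{2^n-1}$ under $\Lambda'$. Using regular conditional distributions, join $\Lambda'$ and $\Lambda''$ by a link with law $\gamma$. This gives a tower $\Lambda_{n+1}$ whose lower half has law $\Lambda'$ and whose upper half has law $\Lambda''$. It satisfies (3.1).

*Step 2: the limit.* Let $\Delta_n$ be the sum of the laws of the rungs of $\Lambda_n$, and let $\Gamma_n$ be the sum of the laws of its links. We have

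$$\tfrac12\le2^n\lambda_n=\prod_{k<n}(1-\varepsilon_k)\le1 .$$

In passing to $\Lambda_{n+1}$ we discard mass $\varepsilon_n\lambda_n$ and add one link. Hence

$$|\Delta_{n+1}-\Delta_n|\le\varepsilon_n,\qquad|\Gamma_{n+1}-\Gamma_n|\le\varepsilon_n+2^{-n-1}.$$

So $\Delta_n$ and $\Gamma_n$ converge in variation to measures $\Delta,\Gamma\ll M$. The marginals of $\Delta_n-\Gamma_n$ are the laws of the first and last coordinates, which have mass $\lambda_n\to0$. Thus $\Delta$ and $\Gamma$ have the same marginals, and their common mass lies in $[\frac12,1]$.

For $1\le m\le n$, the functions $a_m$ and $b_m$ are the residues of $a_n$ and $b_n$ modulo $2^m$. By (3.1), $s_m=0$ on every rung. On the link $(x_{i+1},y_i)$ we have $s_m=1$, unless $2^m$ divides $i+1$, in which case $s_m=1-2^m$. There are fewer than $2^{n-m}$ links of the latter kind. Letting $n\to\infty$, we obtain

$$(3.3)\qquad s_m=0\ \ \Delta\text{-a.e.},\qquad s_m\in\{1,\,1-2^m\}\ \ \Gamma\text{-a.e.},\qquad\Gamma(s_m\ne1)\le2^{-m}.$$

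*Step 3: the three PD's.* Fix $t>0$. By (3.2), the sequence $s_m$ is eventually constant $M$-a.e. So the functions

$$g=t\lim s_m,\qquad U=t\sup s_m,\qquad H=t\sup|s_m|$$

are finite $M$-a.e. By (3.3), all three vanish $\Delta$-a.e., while $g=U=t$ holds $\Gamma$-a.e. Moreover $\Gamma(H>2^mt)\le2^{-m}$, so that

$$(3.4)\qquad\int\log(2+H)\,d\Gamma<\infty .$$

Define

$$W=\frac1{1+H}\,\Gamma+e^{-2H}M,\qquad Q=c(\Delta+W),\qquad P=c(\Gamma+W),$$

where $c\ge\frac13$ is the common normalizing constant. Then $P$ and $Q$ have the same marginals, $Q\sim M$, and $H\in L_1(Q)$.

The functions $e^{-g}$ and $e^{U-g}$ are bounded a.e. with respect to $\Delta+\Gamma$, and they are at most $e^{2H}$ a.e. with respect to $M$. Hence both are $Q$-integrable. So $R=c'e^{-g}Q$ defines a PD equivalent to $M$, and $e^U\in L_1(R)$. Lemma 2.1, applied to the functions $ts_m$, shows that $Q$ is the $I$-projection of $R$ and that its marginals are admissible.

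Finally, $P\le(2+H)Q$. Together with (3.4) this gives $I(P\|Q)<\infty$. By (1.1),

$$I(P\|R)-I(P\|Q)-I(Q\|R)=\int g\,dP-\int g\,dQ=ct\,\Gamma(X).$$

The right side is finite and at least $t/6$. Since $t$ was arbitrary, the theorem is proved.

REMARK. Positivity on rectangles cannot be replaced by ergodicity. Let $T$ be the binary adding machine on $\{0,1\}^{\mathbb N}$, and let $\mu$ be the law of independent digits equal to 1 with probability $\frac13$. Let $M$ be the average of the images of $\mu$ on the diagonal and on the graph of $T$.

By the zero-one law $M$ is ergodic. It is not strongly ergodic, as is seen by taking for both $A_n$ and $B_n$ the set where the $n$th digit is 1. As in the Example, the difference of two PD's $\ll M$ with equal marginals is determined by a finite $T$-invariant signed measure $\ll\mu$. This measure vanishes, because the only $T$-invariant PD is fair coin tossing, which is singular to $\mu$. So $\mathcal E$ has at most one member $\ll M$, and (1.6) holds trivially.

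We conclude with two applications to singular PD's.

COROLLARY 3.1. *Let $R$ be the joint law of two sequences $x=(\xi_n)$ and $y=(\zeta_n)$, where the pairs $(\xi_n,\zeta_n)$ are independent and bivariate normal, with standard marginals and correlations $0\le\rho_n<1$.*

*If $\sup\rho_n<1$, then* (1.4), (1.5) *and* (1.6) *hold for all admissible marginals. If $\sup\rho_n=1$, then* (1.4) *fails for some admissible marginals, and* (1.6) *fails for some PD equivalent to $R$ and some marginals admissible for it.*

Note that $R$ is singular to $R_1\times R_2$ as soon as $\sum\rho_n^2=\infty$.

PROOF. We first check that $R$ is positive on rectangles. Let $A$ and $B$ have positive measure. By martingale convergence, for large $n$ the conditional probability of $A$ given $\xi_1,\dots,\xi_n$ exceeds $\frac12$ on a set of positive measure. The same holds for $B$ given $\zeta_1,\dots,\zeta_n$. The first $n$ pairs have a positive joint density, so both things happen simultaneously with positive probability. Given such values of the first $n$ pairs, the events $x\in A$ and $y\in B$ each have conditional probability above $\frac12$. Hence $R(A\times B)>0$.

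Suppose $\rho_n\le\rho$ for all $n$, where $0<\rho<1$, and put $p=1-\rho$. Borell's inequality [5] states that

$$E\,f(\xi_n)h(\zeta_n)\ge\big(Ef(\xi_n)^p\big)^{1/p}\big(Eh(\zeta_n)^p\big)^{1/p}\qquad(f,h\ge0).$$

Applying it to one pair at a time gives (2.5) for cylinder sets, with $c=1$ and $L=1/p$. The general case of (2.5) follows by approximation. Now Theorems 2.2 and 2.1 apply.

If $\sup\rho_n=1$, the pairs $(\{\xi_n>0\},\{\zeta_n>0\})$ are asymptotically invariant along a subsequence, and these sets have measure $\frac12$. So $R$ is not strongly ergodic, and Theorems 2.1 and 3.1 apply.

For the second application, let a countable group $G$ act ergodically on a standard probability space $(Z,\mu)$, preserving $\mu$. Let $M$ be the law of $(z,\sigma z)$, where $z$ has law $\mu$ and $\sigma$ is an independent random element that takes every value in $G$ with positive probability. Call the action *Pythagorean* if (1.6) holds for every $R\sim M$ and all marginals admissible for $R$.

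COROLLARY 3.2. *The group $G$ has Kazhdan's property* (T) *iff all its ergodic probability-preserving actions are Pythagorean. It is amenable iff no such action on a nonatomic space is Pythagorean.*

PROOF. Ergodicity of the action means that $M$ is positive on rectangles. A sequence of pairs is asymptotically invariant for $M$ iff $\mu(A_n\triangle\sigma^{-1}B_n)\to0$ for every $\sigma\in G$. Hence $M$ is strongly ergodic iff the action is strongly ergodic in the usual sense. By Theorem 3.1, this is equivalent to the action being Pythagorean.

With "strongly ergodic" in place of "Pythagorean", the first assertion is the theorem of Connes and Weiss [7] and Schmidt [15], [16], and the second is a theorem of Schmidt [16].

## REFERENCES

[1] AMBROSIO, L. and PRATELLI, A. (2003). Existence and stability results in the $L^1$ theory of optimal transportation. *Optimal Transportation and Applications*. Lecture Notes in Math. **1813** 123–160. Springer, Berlin.

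[2] BACKHOFF-VERAGUAS, J. and PAMMER, G. (2022). Applications of weak transport theory. *Bernoulli* **28** 370–394.

[3] BARADAT, A. and LÉONARD, C. (2020). Minimizing relative entropy of path measures under marginal constraints. arXiv:2001.10920.

[4] BEIGLBÖCK, M., LÉONARD, C. and SCHACHERMAYER, W. (2012). A generalized dual maximizer for the Monge–Kantorovich transport problem. *ESAIM Probab. Stat.* **16** 306–323.

[5] BORELL, C. (1982). Positivity improving operators and hypercontractivity. *Math. Z.* **180** 225–234.

[6] BORWEIN, J. M. and LEWIS, A. S. (1992). Decomposition of multivariate functions. *Canad. J. Math.* **44** 463–482.

[7] CONNES, A. and WEISS, B. (1980). Property T and asymptotically invariant sequences. *Israel J. Math.* **37** 209–210.

[8] CSISZÁR, I. (1975). $I$-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* **3** 146–158.

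[9] FÖLLMER, H. and GANTERT, N. (1997). Entropy minimization and Schrödinger processes in infinite dimensions. *Ann. Probab.* **25** 901–926.

[10] JONES, V. F. R. and SCHMIDT, K. (1987). Asymptotically invariant sequences and approximate finiteness. *Amer. J. Math.* **109** 91–114.

[11] MOSSEL, E., OLESZKIEWICZ, K. and SEN, A. (2013). On reverse hypercontractivity. *Geom. Funct. Anal.* **23** 1062–1097.

[12] NUTZ, M. (2022). *Introduction to Entropic Optimal Transport*. Lecture notes, Columbia University.

[13] RÜSCHENDORF, L. and THOMSEN, W. (1993). Note on the Schrödinger equation and $I$-projections. *Statist. Probab. Lett.* **17** 369–375.

[14] RÜSCHENDORF, L. and THOMSEN, W. (1998). Closedness of sum spaces and the generalized Schrödinger problem. *Theory Probab. Appl.* **42** 483–494.

[15] SCHMIDT, K. (1980). Asymptotically invariant sequences and an action of $SL(2,\mathbb Z)$ on the 2-sphere. *Israel J. Math.* **37** 193–208.

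[16] SCHMIDT, K. (1981). Amenability, Kazhdan's property T, strong ergodicity and invariant means for ergodic group-actions. *Ergodic Theory Dynam. Systems* **1** 223–236.

[17] SIMONS, G. (1977). An unexpected expectation. *Ann. Probab.* **5** 157–158.
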